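# The minimal convex codes of a simplicial complex can form any antichain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which codewords must be added to a neural code to make it convex? Fix a simplicial complex. Every open convex code with this complex contains certain mandatory codewords. Lienkaemper, Shiu, and Woodstock found that these may not suffice, and that there can be more than one minimal way to supplement them. We show that the minimal ways can form any nonempty finite antichain of finite sets, even when at most four neurons fire at once. The number four cannot be lowered. Without this sparsity requirement, $m+O(\log m)$ neurons suffice for an antichain on $m$ elements, which is asymptotically optimal. We also show that a complex on $n$ neurons can have $2^{\Omega(2^n/\sqrt n)}$ minimal convex codes. Finally, we determine the antichains that occur when the code of mandatory codewords satisfies the tree criterion: they are those whose members have no element in common.

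**Keywords:** neural code, convex, simplicial complex, mandatory codeword, antichain

**MSC codes:** 05E45, 52A35, 92C20

## 1. Introduction

A place cell is a neuron that fires when an animal is in a particular, roughly convex, part of its environment. The sets of place cells that fire together form a *convex neural code*. One way to study these codes is to fix the maximal codewords, or equivalently a simplicial complex $\Delta$, and ask which other codewords convexity requires.

Topology gives part of the answer. Every convex code with complex $\Delta$ contains the code $\mathcal C_{\min}(\Delta)$ of *mandatory* codewords [4, 5]. Lienkaemper, Shiu, and Woodstock [12] found a complex on five neurons for which $\mathcal C_{\min}(\Delta)$ is not convex. They also observed that it can be made convex in incomparable ways, so a complex can have several minimal convex codes. Cruz *et al.* [3] proved that adding faces of $\Delta$ preserves convexity. Hence the minimal convex codes determine all the others.

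Call a set of faces a *repair* if adding it to $\mathcal C_{\min}(\Delta)$ yields a convex code. The minimal repairs form an antichain, which suggests three questions.

**Question 1.1.** Which antichains occur as the minimal repairs of a simplicial complex?

**Question 1.2.** How many minimal convex codes can a complex on $n$ neurons have?

**Question 1.3.** The five-neuron example satisfies the *tree criterion* of [12]. Which antichains occur under this criterion?

The answer to Question 1.1 is that every nonempty antichain occurs, already for a complex of dimension three (Theorem 4.1). For example, there is a complex with twenty special faces such that a code with that complex is convex exactly when it contains the mandatory codewords and at least seven of the twenty. Dimension two is not enough for all antichains (Proposition 6.2). If the dimension is unrestricted, an antichain on $m$ elements needs at most $m+2\lceil\log_2m\rceil+13$ neurons, and for large $m$ some need at least $m$ (Theorem 5.1).

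For Question 1.2, the maximum lies between $2^{\Omega(2^n/\sqrt n)}$ and the trivial bound $2^{2^n}$ (Theorem 5.2). For Question 1.3, the only restriction is that no face belongs to every minimal repair (Theorem 6.1).

Much is known about individual non-convex codes. Sunflowers [7], order-forcing [8], and wheels [13] give examples with no local obstructions. Stronger local conditions appear in [2, 9], and recognizing convex codes is NP-hard [11]. Our problem differs in that we must control all codes with a given complex at once. Each obstruction has to survive the addition of every face except those meant to remove it. To our knowledge, the only complex previously studied for having several minimal convex codes is the one in [12].

Several of our tools come from earlier work. We force points onto line segments as in [8, 12], and we slice a suspension by a hyperplane as Jeffs and Novik do [9, Corollary 5.2]. Our realizations adapt two devices of Cruz *et al.* [3]: a simplex with one vertex per facet, and caps cut from a ball.

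## 2. Background

### 2.1 Codes and simplicial complexes

A *code* is a family $\mathcal C$ of subsets (*codewords*) of a finite set of *neurons*, with $\emptyset\in\mathcal C$. We often write unions by juxtaposition, so $\sigma x$ means $\sigma\cup\{x\}$. Given sets $U_j\subseteq\mathbb R^d$, put $U_\sigma=\bigcap_{j\in\sigma}U_j$. The *codeword at* a point $p$ is $\{j:p\in U_j\}$, and the *nerve* is the simplicial complex generated by these codewords. A code is *convex* if it consists of $\emptyset$ and the codewords of a family of convex **open** sets.

A *$\Delta$-code* is a code whose maximal codewords are the facets of the simplicial complex $\Delta$. The *link* of a face $\sigma$ is
$$\mathrm{Lk}_\Delta(\sigma)=\{\tau:\tau\cap\sigma=\emptyset,\ \tau\cup\sigma\in\Delta\}.$$
A nonempty face is *mandatory* if its link is not contractible. This includes the facets, whose link is $\{\emptyset\}$. The code $\mathcal C_{\min}(\Delta)$ consists of $\emptyset$ and the mandatory faces. We write $*$ for the join of complexes.

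**Proposition 2.1.** *Let $\mathcal C$ be a $\Delta$-code.*

1. *If $\mathcal C$ is convex, then $\mathcal C\supseteq\mathcal C_{\min}(\Delta)$* [4, 5]*. Moreover, each face in $\Delta\setminus\mathcal C$ has a collapsible link* [2, §5].
2. *If $\mathcal C$ contains all intersections of facets, then $\mathcal C$ is convex* [3, Theorem 1.2].
3. *If $\mathcal C$ is convex, so is every $\Delta$-code containing it* [3, Theorem 1.3].

### 2.2 Repairs

By an *antichain on $[m]=\{1,\dots,m\}$*, where $m\ge1$, we mean a family $\mathcal A$ of pairwise incomparable sets whose union is $[m]$. (We set aside the antichain $\{\emptyset\}$, which arises whenever $\mathcal C_{\min}(\Delta)$ is convex.)

**Definition 2.2.** A *repair* of $\Delta$ is a set $R\subseteq\Delta\setminus\mathcal C_{\min}(\Delta)$ such that $\mathcal C_{\min}(\Delta)\cup R$ is convex. The complex $\Delta$ *represents* $\mathcal A$ if there are distinct faces $\sigma_1,\dots,\sigma_m$ such that the inclusion-minimal repairs are exactly the sets $\{\sigma_i:i\in A\}$ for $A\in\mathcal A$.

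**Example 2.3.** The complex of [12] has facets $2345,123,134,145$. Its minimal repairs are
$$\{1\},\qquad\{234\},\qquad\{345\}.$$
Convexity on five neurons is characterized in [6] and [13, Theorem 3.8], so we claim no novelty here. We give the verification because [12, Remark 3.5] lists $\{234,345\}$ as a minimal repair.

The set $\{1\}$ is a repair by Proposition 2.1(2). For $\{234\}$, use the following sets in the $(s,t)$-plane:
$$U_1=\{t>0\},\quad U_3=\{s<1\},\quad U_4=\{s>-1\},$$
$$U_2=U_3\cap\{t<-s-2\},\quad U_5=U_4\cap\{t<s-5\}.$$
The case of $\{345\}$ is symmetric.

Now suppose a convex code with this complex omits $1$, $234$, and $345$. Any two of $U_{23},U_{34},U_{45}$ then intersect in $U_{2345}$. A segment from $p\in U_{123}$ to $q\in U_{145}$ is covered by $U_2\cup U_3$ and $U_4\cup U_5$, so it meets $U_{134}$. By [12, Lemma 3.2], a line meeting three convex open sets whose pairwise intersections are equal and nonempty meets that intersection. So the line through $p$ and $q$ contains a point $r\in U_{2345}$. Depending on which point lies between the other two, we get $r\in U_1$, $p\in U_5$, or $q\in U_2$. Each is impossible.

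We identify minimal repairs by the following lemma.

**Lemma 2.4.** *Let $K$ be a simplicial complex on a finite set $I$, and let $\sigma_i$ ($i\in I$) be distinct faces in $\Delta\setminus\mathcal C_{\min}(\Delta)$. Put $\mathcal D_S=\mathcal C_{\min}(\Delta)\cup\{\sigma_i:i\notin S\}$. Suppose that:*

- **(N)** *for each minimal non-face $T$ of $K$, no convex $\Delta$-code omits all $\sigma_i$ with $i\in T$;*
- **(Y)** *for each $S\in K$, some convex $\Delta$-code is contained in $\mathcal D_S$.*

*Then the minimal convex $\Delta$-codes are the $\mathcal D_S$ with $S$ a facet of $K$.*

*Proof.* By (N) and Proposition 2.1(1), each convex $\Delta$-code contains $\mathcal D_{S'}$ for some facet $S'$. If $S$ is a facet, then by (Y) some convex code lies between such a $\mathcal D_{S'}$ and $\mathcal D_S$. This forces $S'=S$, so $\mathcal D_S$ is convex. ∎

To represent $\mathcal A$, we use the complex $K(\mathcal A)$ whose facets are the sets $[m]\setminus A$ for $A\in\mathcal A$. We call its minimal non-faces *blockers*. They are the minimal sets that meet every member of $\mathcal A$. Each $i$ lies in a blocker: if $i\in A\in\mathcal A$, take a blocker inside $([m]\setminus A)\cup\{i\}$.

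If $\bigcap\mathcal A=\emptyset$, every blocker has at least two elements. The next lemma reduces Question 1.1 to this case.

**Lemma 2.5.** *Let $J=\bigcap\mathcal A$ be nonempty. Let $\Delta'$ represent $\{A\setminus J:A\in\mathcal A\}$, or let $\Delta'=\{\emptyset\}$ if $\mathcal A=\{J\}$. Then $\mathcal A$ is represented by the disjoint union of $\Delta'$ and a three-dimensional complex on $|J|+8$ vertices.*

*Proof.* Let $D$ be an eight-vertex triangulation of the dunce hat [1]. It is pure two-dimensional, contractible, and not collapsible, and each of its edges lies in at least two triangles. So the link of each nonempty face of $D$ has nonzero reduced homology.

View $J$ as a set of isolated vertices and consider $J*D$. Each $j\in J$ has link $D$. Thus $j$ is not mandatory, but it belongs to every convex code with this complex, by Proposition 2.1(1). Every other nonempty intersection of facets has the form $j\tau$ or, when $|J|\ge2$, the form $\tau$, where $\emptyset\ne\tau\in D$. These faces are mandatory. By Proposition 2.1(2), the vertices of $J$ form the unique minimal repair of $J*D$.

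Finally, a code on a disjoint union of complexes is convex if and only if both of its parts are. ∎

## 3. Building and constraining realizations

We begin with three general lemmas. The first is a version of the standard passage from compact sets to open sets.

**Lemma 3.1.** *Let $P_j$ be compact convex sets with nerve $\Delta$, and give each neuron an integer rank. Let $\mathcal N$ be a set of nonempty faces. Suppose that for each $\tau\in\mathcal N$, the set $P_\tau$ is covered by those $P_j$ whose rank exceeds every rank in $\tau$. Then some convex $\Delta$-code is disjoint from $\mathcal N$.*

*Proof.* Let $U_j$ be the open neighborhood of $P_j$ of a radius depending only on the rank of $j$. By compactness, any open set containing $P_\tau$ also contains $U_\tau$ once the radii of the neurons in $\tau$ are small enough. This applies also when $P_\tau$ is empty, so small radii preserve the nerve. Choosing the radii from the highest rank downward gives $U_\tau\subseteq\bigcup_{j\notin\tau}U_j$ for all $\tau\in\mathcal N$. ∎

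To *attach a whisker* at a face $\tau$ is to add a new vertex $z_\tau$ and all subsets of $\tau z_\tau$.

**Lemma 3.2.** *Let $\mathcal W$ be a set of nonempty non-facet faces of $\Delta_0$. Obtain $\Delta$ by attaching a whisker at each of them, and put $\mathcal W'=\mathcal W\cup\{\tau z_\tau:\tau\in\mathcal W\}$. Then:*

1. *$\mathcal C_{\min}(\Delta)=\mathcal C_{\min}(\Delta_0)\cup\mathcal W'$.*
2. *If $\mathcal C$ is a convex $\Delta_0$-code, then $\mathcal C\cup\mathcal W'$ is a convex $\Delta$-code.*

*Proof.* The link of $\sigma\in\Delta_0$ changes by attaching a cone over the simplex $\tau\setminus\sigma$, for each $\tau\in\mathcal W$ containing $\sigma$. This preserves the homotopy type if $\sigma\notin\mathcal W$, and gives a disconnected link if $\sigma\in\mathcal W$. A face containing $z_\tau$ lies in only one facet. This proves part 1.

For part 2 we follow [3, §3]. Let the sets $U_j\subseteq\mathbb R^d$ realize $\mathcal C$. Take an open ball $\Omega\subseteq\mathbb R^{d+1}$ about the origin, so large that every nonempty codeword occurs on its equatorial disc. Put $U_j'=(U_j\times\mathbb R)\cap\Omega$.

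For each $\tau\in\mathcal W$, choose a facet $F\supset\tau$ and a small cap $C_\tau\subseteq U'_F$, cut from $\Omega$ by a closed half-space. Make the caps disjoint from each other and from the equatorial disc. Delete $C_\tau$ from $U_j'$ for all $j\notin\tau$, and let $U'_{z_\tau}$ be the interior of $C_\tau$. All sets remain convex and open, and the codewords on $C_\tau$ are $\tau$ and $\tau z_\tau$. ∎

**Lemma 3.3.** *Let the convex open sets $U_j$ realize a code that omits the nonempty face $\sigma$. Let $X\subseteq U_\sigma$ be convex, and let $\Lambda$ be the nerve of the sets $U_j\cap X$ for $j\notin\sigma$. Suppose $c$ is a vertex of $\Lambda$, and $x,y$ lie in different components of $\mathrm{Lk}_\Lambda(c)$. Then every segment from $X\cap U_x$ to $X\cap U_y$ meets $U_c$.*

*Proof.* The sets $U_j\cap X$ cover $X$, so $\Lambda$ is contractible by the nerve lemma. Write $\Lambda$ as the union of the star of $c$ and the deletion $\Lambda-c$. The Mayer–Vietoris sequence shows that $\tilde H_0(\mathrm{Lk}_\Lambda(c))\to\tilde H_0(\Lambda-c)$ is injective. Hence $x$ and $y$ lie in different components of $\Lambda-c$. A segment avoiding $U_c$ would give a path from $x$ to $y$ in $\Lambda-c$. ∎

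The constructions in Sections 4 and 5 share the following local structure.

**Definition 3.4.** Suppose each facet of $\Delta$ contains exactly one of two vertices $x,y$. Let $\sigma_i$ ($i\in I$) be pairwise incomparable nonempty faces, and let $c_i\notin\{x,y\}$ be vertices, not necessarily distinct. Assume no $\sigma_i$ contains $x$, $y$, or any $c_j$. The pairs $(\sigma_i,c_i)$ are *gates* if, for each $i$:

- **(G1)** the facets containing $\sigma_ic_i$ are $\sigma_ic_ix$ and $\sigma_ic_iy$;
- **(G2)** of the other facets containing $\sigma_i$, some contain $x$ and some contain $y$, and any two of opposite kinds intersect exactly in $\sigma_i$.

The link of $\sigma_i$ then consists of two disjoint cones, with apexes $x$ and $y$, joined by the path $x,c_i,y$. So $\sigma_i$ is not mandatory.

Given $S\subseteq I$, we define a candidate realization that omits $\sigma_i$ for $i\in S$. Let $E$ be the set of all facets except those in (G1) with $i\in S$. Let $\Sigma$ be a geometric simplex with vertex set $E$. The *support* of $p\in\Sigma$ is the set of facets with positive barycentric coordinate. Let $h(p)$ be the sum of the coordinates of the facets containing $y$. Let $Q_\tau$ be the face of $\Sigma$ spanned by the facets containing $\tau$.

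For $i\in S$, define the *wall* $W_i=Q_{\sigma_i}\cap\{\frac13\le h\le\frac23\}$. Inside $\Sigma$, put
$$P_x=\{h\le\tfrac13\},\qquad P_y=\{h\ge\tfrac23\},\qquad P_j=\operatorname{conv}\Big(Q_j\cup\bigcup_{i\in S,\ c_i=j}W_i\Big)\quad(j\ne x,y).\tag{1}$$
Write $\omega(p)$ for the codeword at $p$. Call $p$ *plain* if $p\in Q_j$ for all $j\in\omega(p)\setminus\{x,y\}$.

**Lemma 3.5.** *The sets (1) have the following properties.*

1. *Every facet of $\Delta$ is contained in some $\omega(p)$.*
2. *For $i\in S$, we have $P_{\sigma_i}\subseteq P_x\cup P_{c_i}\cup P_y$.*
3. *If $\omega(p)\supseteq\sigma_i$ and $p$ is not plain, then $\omega(p)\setminus\{x,y\}=\sigma_ic_i$.*
4. *If $p$ is plain, or $\omega(p)$ contains some $\sigma_i$, then $\omega(p)\in\Delta$.*

*Proof.* Note that $P_{\sigma_i}=Q_{\sigma_i}$, which gives part 2. For part 1, use the vertices of $\Sigma$ and the points of the walls where $h=\frac13$ or $h=\frac23$.

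For part 3, let $c\ne x,y$ satisfy $p\in P_c\setminus Q_c$. Write $p$ as a convex combination as in (1), with positive coefficients. Some term lies in a wall, and all terms lie in $Q_{\sigma_i}$, because $Q_{\sigma_i}$ is a face of $\Sigma$. By (G2), the facets in the support of a point of $W_j$ intersect exactly in $\sigma_j$. So the only wall that can meet $Q_{\sigma_i}$ is $W_i$, and hence $i\in S$ and $c=c_i$. By (G1), $Q_{c_i}$ misses $Q_{\sigma_i}$, so $p\in W_i$. Every other neuron of $\omega(p)\setminus\{x,y\}$ lies in all facets of the support of $p$, and therefore in $\sigma_i$.

If $p$ is plain, then $\omega(p)\setminus\{x,y\}$ lies in every facet of its support. At most one of $x,y$ belongs to $\omega(p)$, and that neuron lies in some facet of the support. Together with part 3, this proves part 4. ∎

## 4. Every antichain occurs in dimension three

**Theorem 4.1.** *Every antichain on $[m]$ is represented by a three-dimensional simplicial complex.*

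The proof uses one *zigzag* complex for each blocker. For $k\ge2$, the zigzag $Z_k$ has vertices $v_1,\dots,v_k,a,b,x,y$. Put $(c_r,x_r)=(a,y)$ for odd $r$ and $(c_r,x_r)=(b,x)$ for even $r$. Also put $v_0=c_0$ and $v_{k+1}=c_{k+1}$. The facets of $Z_k$ are
$$J_r=\{v_r,x_r,v_{r+1}\}\quad(0\le r\le k),\qquad \{v_r,c_r,x\},\ \{v_r,c_r,y\}\quad(1\le r\le k).$$
For $1\le r\le k$, the link of $v_r$ is the path $v_{r-1},x_{r-1},c_r,x_r,v_{r+1}$, and the pairs $(\{v_r\},c_r)$ are gates. Note that $ab$ is not an edge.

Omitting all the $v_r$ forces a polygonal path to meet $U_a$ and $U_b$ alternately. This will be impossible, for a reason similar to that in [8, Proposition 3.7]. We first show that any proper subset of the $v_r$ can be omitted.

**Lemma 4.2.** *If $S\subsetneq[k]$, then the sets (1) for $Z_k$ have nerve $Z_k$.*

*Proof.* The pairs $ax,ay,bx,by$ are edges. By Lemma 3.5, it suffices to show that $P_a\cap P_b=\emptyset$.

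Suppose $p\in P_a\cap P_b$. For $r\in S$, the wall $W_r$ lies in the open edge of $\Sigma$ between $J_{r-1}$ and $J_r$. Consequently, if a facet $F$ in the support of $p$ omits $c\in\{a,b\}$, then there is an $r\in S$ such that $c_r=c$, $F\in\{J_{r-1},J_r\}$, and both $J_{r-1}$ and $J_r$ are in the support.

Every facet omits $a$ or $b$, so the support contains some $J_r$. If $r<k$, then $J_r$ omits $c_{r+1}$, so $r+1\in S$ and $J_{r+1}$ is in the support. If $r>0$, then $J_r$ omits $c_r$, so $r\in S$ and $J_{r-1}$ is in the support. Repeating these steps gives $S=[k]$, a contradiction. ∎

*Proof of Theorem 4.1.* By Lemma 2.5, we may assume $\bigcap\mathcal A=\emptyset$. Take vertices $v_1,\dots,v_m$. For each blocker $T$, let $Z_T$ be a copy of $Z_{|T|}$ on the vertices $v_i$ ($i\in T$), in any order, and four private vertices $a_T,b_T,x_T,y_T$.

Add a vertex $w$, and a vertex $e_T$ for each $T$. Let $\Delta_0$ have the facets
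$$wF\quad\text{and}\quad e_TF,\qquad\text{for } T\text{ a blocker and }F\text{ a facet of }Z_T.$$
Obtain $\Delta$ by attaching a whisker at every nonempty non-facet face other than $v_1,\dots,v_m$. Then $\dim\Delta=3$.

The link of $v_i$ in $\Delta_0$ is a cone with apex $w$, to which cones with apexes $e_T$ are attached along the paths $\mathrm{Lk}_{Z_T}(v_i)$. So it is contractible. By Lemma 3.2, the $v_i$ are the only faces of $\Delta_0$ outside $\mathcal C_{\min}(\Delta)$. We check the conditions of Lemma 2.4 for $K(\mathcal A)$ and $\sigma_i=\{v_i\}$.

**Condition (N).** Suppose the convex open sets $U_j$ realize a $\Delta$-code omitting $v_i$ for all $i$ in a blocker $T$. Identify $Z_T$ with $Z_k$. The sets $U_w$ and $U_{e_T}$ are disjoint, so they lie in opposite open half-spaces of some hyperplane $H$. For each nonempty face $F$ of $Z_k$, the set $U_F$ meets both of them, and hence meets $H$. Choose $q_r\in H\cap U_{J_r}$ for $0\le r\le k$.

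Fix $1\le r\le k$, and let $\Lambda$ be the nerve in Lemma 3.3 for $X=H\cap U_{v_r}$. It contains the edges $xc_r$ and $yc_r$, and it contains neither $w$ nor $e_T$. The link of $v_rc_r$ in $\Delta$ is the four-cycle $x,w,y,e_T$, with a pendant edge at each vertex and one isolated vertex. So $x$ and $y$ lie in different components of $\mathrm{Lk}_\Lambda(c_r)$.

By Lemma 3.3, the segment from $q_{r-1}$ to $q_r$ contains a point $s_r\in U_{c_r}$. It is not an endpoint, because $J_{r-1}c_r$ and $J_rc_r$ are not faces. We can therefore choose positive numbers $t_0,\dots,t_k$, one after another, such that
$$s_r=\frac{t_{r-1}q_{r-1}+t_rq_r}{t_{r-1}+t_r}\qquad(1\le r\le k).$$

Let $p=\sum t_rq_r/\sum t_r$. Grouping the terms in pairs shows that $p$ is a convex combination of the $s_r$ with $r$ odd, together with $q_k$ if $k$ is even. All these points lie in $U_a$. The other pairing shows that $p$ is a convex combination of $q_0$, the $s_r$ with $r$ even, and $q_k$ if $k$ is odd. All these lie in $U_b$. This contradicts $ab\notin\Delta$.

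**Condition (Y).** Let $S\in K(\mathcal A)$, so that $S$ contains no blocker. For each $T$, apply (1) to $Z_T$ and $S\cap T$. By Lemma 4.2, this gives sets $P_j^T$ with nerve $Z_T$, in a simplex $\Sigma_T$ with vertex set $E_T$.

Let $\Sigma$ be a simplex whose vertex set is the disjoint union of all the $E_T$ and a second copy $E_T'$ of each. Let $\lambda_T(p)$ be the sum of the coordinates of $p$ on $E_T$. When $\lambda_T(p)>0$, dividing those coordinates by $\lambda_T(p)$ gives a point $\pi_T(p)\in\Sigma_T$. Define compact convex subsets of $\Sigma$ as follows:

- $P_{v_i}$ is the face spanned by all vertices whose facet contains $v_i$;
- $P_w=\{p:\lambda_T(p)\le\frac23\text{ for all }T\}$ and $P_{e_T}=\Sigma_T$;
- $P_j=\{p:\lambda_T(p)\ge\frac23,\ \pi_T(p)\in P_j^T\}$ for each private vertex $j$ of $Z_T$.

We claim that their nerve is $\Delta_0$. If $\lambda_T(p)\ge\frac23$, then $T$ is unique. The codeword at $p$ then consists of at most one of $w,e_T$, together with a subset of the $Z_T$-codeword at $\pi_T(p)$. If all $\lambda_T(p)<\frac23$, the codeword consists of $w$ and some $v_i$ that lie in a common facet of some $Z_T$. In both cases it is a face of $\Delta_0$. Conversely, suppose a facet $F$ of $Z_T$ occurs at $q\in\Sigma_T$, and let $q'$ be the copy of $q$ on $E'_T$. Then $e_TF$ occurs at $q$, and $wF$ occurs at $\frac23q+\frac13q'$.

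For $i\in S$, Lemma 3.5(2) shows that $P_{v_i}$ is covered by $P_w$ and the sets of the private vertices. Lemma 3.1, with the $v_i$ ranked lowest, gives a convex $\Delta_0$-code omitting $v_i$ for all $i\in S$. Lemma 3.2 then gives the required $\Delta$-code. ∎

## 5. Complexes on few neurons

**Theorem 5.1.** *Every antichain on $[m]$ is represented by a complex on at most $m+2\lceil\log_2m\rceil+13$ vertices. For all large $m$, some antichain on $[m]$ is not represented by any complex on fewer than $m$ vertices.*

**Theorem 5.2.** *For $n\ge9$, some complex on $n$ vertices has exactly*
$$2^{\binom{n-9}{\lfloor (n-9)/2\rfloor}}$$
*minimal convex codes.*

Both theorems come from one construction, which needs two lemmas. The first supplies the obstruction.

**Lemma 5.3.** *Let $o,f_1,\dots,f_k$ be points and $X_1,\dots,X_k$ convex sets. Suppose each $X_i$ contains every $f_j$ with $j\ne i$, and a point strictly between $o$ and $f_i$. Then $\bigcap X_i\ne\emptyset$.*

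*Proof.* Write the given point of $X_i$ as $(o+t_if_i)/(1+t_i)$ with $t_i>0$. Then $(o+\sum t_jf_j)/(1+\sum t_j)$ lies in every $X_i$. ∎

The second lemma replaces many whiskers by a single vertex. For a complex $\Lambda$ and a new vertex $z$, put
$$\Lambda^{+z}=\Lambda\cup\{\tau z:\tau\in\Lambda\text{ is not a facet}\}.$$
We regard $\{\emptyset\}$ as a sphere of dimension $-1$.

**Lemma 5.4.** *The link of each face of $\Lambda^{+z}$ contains a simplicial sphere of the same dimension as the link. In particular, it is not contractible.*

*Proof.* Write the face as $\tau$ or $\tau z$ with $\tau\in\Lambda$. Let $G\supseteq\tau$ be a face of $\Lambda$ of maximum size. The boundary of the simplex $Gz$ lies in $\Lambda^{+z}$ and contains the given face. No face of $\Lambda^{+z}$ containing $\tau$ has more than $|G|$ elements. So the link in this boundary is the required sphere. ∎

**Proposition 5.5.** *Let $\Gamma$ be a complex on a set $V$, with pairwise incomparable nonempty non-facet faces $\sigma_i$ ($i\in I$). Let $K$ be a complex with vertex set $L$, where $|L|\ge2$ and $L\cap V=\emptyset$. Let $c_i\in L$ for $i\in I$. Call $S\subseteq I$ admissible if*
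$$\{c_i:i\in S,\ \sigma_i\subseteq G\}\in K\qquad\text{for every }G\in\Gamma.$$
*Then there is a complex on $V\cup L$ and five more vertices whose minimal repairs are the sets $\{\sigma_i:i\notin S\}$, for $S$ a maximal admissible set.*

*Proof.* The new vertices are $x,y,z_1,z_2,z_3$. Let $B$ be the complex of subsets of $V$ that contain no $\sigma_i$. Put
$$\Gamma'=\Gamma^{+z_1},\qquad K_i=(K-c_i)^{+z_2},\qquad\Theta=\big(B*K*2^{\{z_1,z_2\}}\big)^{+z_3}.$$
Let $\Delta$ be generated by the following sets:

- (a) $xF$ and $yF$, for $F\in\Theta$;
- (b) $xG$, for $G\in\Gamma'$;
- (c) $\sigma_ic_ix$ and $\sigma_ic_iy$, for $i\in I$;
- (d) $\sigma_iyF$, for $i\in I$ and $F\in K_i$.

The faces of $\Delta$ inside $L$ are exactly those of $K$. The pairs $(\sigma_i,c_i)$ are gates, and the facets in (G2) have types (b) and (d). Both types occur, because $\sigma_i$ is not a facet of $\Gamma$ and $K-c_i$ has a vertex.

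**Mandatory faces.** A face containing no $\sigma_i$ lies in the suspension of $\Theta$ generated by (a). By Lemma 5.4, its link in this suspension contains a sphere of top dimension. Each facet of $\Theta$ contains $z_3$ or both of $z_1,z_2$, so the facets of the suspension are facets of $\Delta$. Hence the sphere does not bound in the link in $\Delta$, and the face lies in $\mathcal C_{\min}(\Delta)$.

Next consider faces containing $\sigma_i$. The link of $xG$ is $\mathrm{Lk}_{\Gamma'}(G)$, with an isolated vertex $c_i$ added if $G=\sigma_i$. The link of $\sigma_iyF$ is $\mathrm{Lk}_{K_i}(F)$, with an isolated vertex $c_i$ added if $F=\emptyset$. These faces are mandatory by Lemma 5.4. So are $\sigma_ic_i$ and the facets (c). The only faces left are the $\sigma_i$ and those in
$$\mathcal N_x=\{G\in\Gamma':G\supsetneq\sigma_i\text{ for some }i\},\qquad\mathcal N_y=\{\sigma_iF:i\in I,\ \emptyset\ne F\in K_i\}.$$
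We now apply Lemma 2.4 to the complex of admissible sets.

**Condition (N).** Suppose a convex $\Delta$-code omits $\sigma_i$ for all $i$ in an inadmissible set. This set has a subset $T$ such that the $\sigma_i$ ($i\in T$) lie in a common $G\in\Gamma$, and the $c_i$ ($i\in T$) are distinct and form a minimal non-face $N$ of $K$. Note that $|T|\ge2$.

In a realization, choose $o\in U_{xG}$ and $f_i\in U_{\sigma_iy\cup(N\setminus c_i)}$ for $i\in T$. By Lemma 3.3 with $X=U_{\sigma_i}$, the segment from $o$ to $f_i$ meets $U_{c_i}$. By (G1), neither endpoint lies in $U_{c_i}$. Lemma 5.3 gives $U_N\ne\emptyset$, a contradiction.

**Condition (Y).** Let $S$ be admissible, and take the sets (1). We claim that their nerve is $\Delta$. By Lemma 3.5, we need only consider a point $p$ that is not plain and whose codeword contains no $\sigma_i$.

Since $p$ is not plain, it is a convex combination in which a point of a wall has positive weight. So its support contains a facet $xG$ of type (b). In particular, $z_3\notin\omega(p)$. Let $c\in\omega(p)\cap L$. Since $c\notin xG$, the vertex $xG$ must be in the support of a point of some wall $W_i$ with $i\in S$ and $c_i=c$. Thus $\sigma_i\subseteq G\setminus z_1$. By admissibility, $\omega(p)\cap L\in K$. Also $\omega(p)\cap V\in B$. So $\omega(p)$ lies in a set of type (a), proving the claim.

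Now let $\tau\in\mathcal N_x$. Each point of $P_\tau$ is plain by Lemma 3.5(3), and every facet containing $\tau$ contains $x$. Hence $P_\tau\subseteq P_x$. Likewise $P_\tau\subseteq P_y$ for $\tau\in\mathcal N_y$.

Give rank 1 to $V$, rank 3 to $x$ and $y$, and rank 2 to the other neurons. By Lemmas 3.5(2) and 3.1, some convex $\Delta$-code omits $\mathcal N_x$, $\mathcal N_y$, and all $\sigma_i$ with $i\in S$. ∎

*Proof of Theorem 5.1.* First suppose $\bigcap\mathcal A=\emptyset$, so that $m\ge2$. Put $\ell=\lceil\log_2m\rceil$ and let $\Gamma$ be the full simplex on $2\ell$ vertices. Since $\binom{2\ell}{\ell}\ge2^\ell\ge m$, we can choose distinct $\ell$-element faces $\sigma_1,\dots,\sigma_m$. Take $K=K(\mathcal A)$ and $c_i=i$. The admissible sets are the faces of $K(\mathcal A)$, so Proposition 5.5 represents $\mathcal A$ on $m+2\ell+5$ vertices. Lemma 2.5 gives the upper bound in general.

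For the lower bound, put $b_n=\binom{n}{\lfloor n/2\rfloor}$. Kleitman [10] proved that there are $2^{(1+o(1))b_n}$ simplicial complexes on $[n]$. Each complex represents at most $m!$ antichains on $[m]$. Since $b_{m-1}=(\frac12+o(1))b_m$, complexes on fewer than $m$ vertices represent at most $2^{(1/2+o(1))b_m}$ antichains. But at least $2^{b_m-3}$ families of $\lfloor m/2\rfloor$-element sets have union $[m]$, because three such sets suffice to cover $[m]$. ∎

*Proof of Theorem 5.2.* Put $\ell=n-9$ and $V=[\ell]\cup\{u,u'\}$. Let $\Gamma$ have the facets $Xuu'$, where $X$ ranges over the $\lfloor\ell/2\rfloor$-element subsets of $[\ell]$. Let $K$ consist of two isolated vertices $a,b$. Apply Proposition 5.5 to the faces $Xu$, with label $a$, and $Xu'$, with label $b$. A minimal repair consists of exactly one of $Xu$ and $Xu'$ for each $X$, chosen freely. ∎

## 6. Repairs under the tree criterion

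Following [12, §5], a $\Delta$-code *satisfies the tree criterion* if, for each nonempty intersection of facets $\sigma$ that it omits, the nerve of the facets of $\mathrm{Lk}_\Delta(\sigma)$ is a tree.

**Theorem 6.1.** *An antichain $\mathcal A$ on $[m]$ is represented by a complex $\Delta$ for which $\mathcal C_{\min}(\Delta)$ satisfies the tree criterion if and only if $\bigcap\mathcal A=\emptyset$. In that case, all the trees can be taken to be paths.*

Necessity comes from the next result, which also shows that the dimension in Theorem 4.1 cannot be lowered.

**Proposition 6.2.** *If $\mathcal C_{\min}(\Delta)$ satisfies the tree criterion, or if $\dim\Delta\le2$, then no face belongs to every minimal repair of $\Delta$.*

*Proof.* Let $\sigma\in\Delta\setminus\mathcal C_{\min}(\Delta)$. We must find a convex $\Delta$-code omitting $\sigma$. If $\sigma$ is not an intersection of facets, use Proposition 2.1(2). Otherwise, either the link of $\sigma$ or the nerve of its facets is a tree. In both cases, the facets of the link can be ordered so that each one after the first meets the union of its predecessors in a nonempty subset of a single predecessor.

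We cover a closed disc by compact convex sets $R_j$ whose nerve is the link, adding the facets in this order. Throughout, each facet already added is the codeword on a neighborhood, in the disc, of some boundary point. Start by assigning the whole disc to each neuron of the first facet.

To add a facet $N'$ with predecessor $N$, take two small nested closed caps $C'\subsetneq C$, cut off by parallel chords, inside the neighborhood belonging to $N$. For $j\in N\setminus N'$, delete from $R_j$ everything strictly beyond the chord of $C$. For $j\in N'\setminus N$, put $R_j=C'$. The codewords on $C$ are now $N$, $N\cap N'$, and $N'$, so the disc remains covered.

Let $R_j$ be the whole disc for $j\in\sigma$, and empty for the remaining neurons. For each facet $F\not\supseteq\sigma$ of $\Delta$, add a point $p_F$ in a new dimension. Put $P_j=\operatorname{conv}(R_j\cup\{p_F:j\in F\})$. These sets have nerve $\Delta$, and $P_\sigma$ is the disc. Apply Lemma 3.1 with the neurons of $\sigma$ ranked lowest. ∎

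*Proof of Theorem 6.1.* It remains to prove sufficiency, so assume $\bigcap\mathcal A=\emptyset$. Take neurons $v_i,x_i,y_i$ for $i\in[m]$, and a neuron $a_{i,T}$, called a *label*, for each blocker $T$ and each $i\in T$. Let $\Theta$ be the complex of sets of labels that contain none of the sets $\{a_{i,T}:i\in T\}$.

For each $i$, put $L_i=\{a_{j,T}:i,j\in T,\ j\ne i\}$. List the labels $a_{i,T}$ as $u_{i,1},\dots,u_{i,s_i}$, and put $u_{i,0}=x_i$ and $u_{i,s_i+1}=y_i$. Let $\Delta_0$ be generated by $\Theta$ and the facets
$$O=\{v_i,x_i:i\in[m]\},\qquad G_{i,r}=\{v_i,u_{i,r},u_{i,r+1}\}\quad(0\le r\le s_i),\qquad F_i=v_iy_iL_i.$$
Every face consisting only of labels lies in $\Theta$. Obtain $\Delta$ by attaching a whisker at each nonempty face of $\Theta$ that is not a facet of $\Delta_0$.

The facets containing $v_i$ are $O,G_{i,0},\dots,G_{i,s_i},F_i$. After $v_i$ is removed, consecutive ones meet in a single vertex $u_{i,r}$, and all other pairs are disjoint. So their nerve is a path, and $v_i$ is not mandatory. Each edge $v_iu_{i,r}$ has a disconnected link.

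A facet containing $x_i$ or $y_i$ also contains $v_i$. Hence every nonempty intersection of facets is a facet, a face of $\Theta$, an edge $v_iu_{i,r}$, or a vertex $v_i$. Only the last kind is missing from $\mathcal C_{\min}(\Delta)$, so the tree criterion holds. We check the conditions of Lemma 2.4 for $K(\mathcal A)$ and $\sigma_i=\{v_i\}$.

**Condition (N).** Suppose a convex $\Delta$-code omits $v_i$ for all $i$ in a blocker $T$. In a realization, choose $o\in U_O$ and $f_i\in U_{F_i}$ for $i\in T$. The segment from $o$ to $f_i$ is covered by the sets of the vertices of $\mathrm{Lk}_\Delta(v_i)$, and $a_{i,T}$ separates $x_i$ from $y_i$ in this link. So the segment meets $U_{a_{i,T}}$. It does so at an interior point, since $O$ and $F_i$ are facets omitting $a_{i,T}$. Also $f_j\in U_{a_{i,T}}$ for $j\in T\setminus\{i\}$. By Lemma 5.3, $\{a_{i,T}:i\in T\}$ is a face, a contradiction.

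**Condition (Y).** Let $S\in K(\mathcal A)$. Call a facet of $\Delta_0$ *basic* unless it is some $G_{i,r}$ with $i\in S$. Choose affinely independent points $p_G$ for the basic facets, and work in their affine hull, with barycentric coordinates $t_G$. For $i\in S$, place distinct points $p_{G_{i,r}}$ in order on the open segment from $p_O$ to $p_{F_i}$. Put $P_j=\operatorname{conv}\{p_G:j\in G\}$.

We first show that the nerve is $\Delta_0$. It clearly contains $\Delta_0$. The set $P_{v_i}$ is a face of the simplex, and it contains $p_G$ exactly when $v_i\in G$. Therefore
$$P_j\cap P_{v_i}=\operatorname{conv}\{p_G:j,v_i\in G\}.$$
It follows that all codewords on $P_{v_i}$ are faces of $\Delta_0$. For $i\in S$, the sets $P_{u_{i,r}}$ cover the segment $P_{v_i}$.

Outside the sets $P_{v_i}$, only labels occur. Suppose $p\in P_{a_{i,T}}$ for all $i$ in a blocker $T$. Some $i\in T$ is not in $S$, and $t_O$ vanishes on $P_{a_{i,T}}$ for that $i$. So $t_O(p)=0$, and no convex combination equal to $p$ uses a non-basic point. Any basic facet $G$ with $t_G(p)>0$ then contains all the $a_{i,T}$, which is impossible.

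We now pass to open sets without creating unwanted codewords. Let $g_i$ be the affine function equal to $0$ at $p_{F_i}$, to $1$ at the other basic points with $v_i\in G$, and to $-M$ at the remaining basic points. For large $M$, we have $g_i(p_G)<0$ for every facet $G$ omitting $v_i$. Hence $g_i\le0$ on $P_a$ for each $a\in L_i$, while $g_i>0$ on $P_{v_i}\setminus\{p_{F_i}\}$.

Let $P_j^\delta$ be the open $\delta$-neighborhood of $P_j$, and $B_i$ the open $\delta$-ball about $p_{F_i}$. Choose $\delta>0$ so that the $P_j^\delta$ have nerve $\Delta_0$, and $g_l<0$ on $B_i$ whenever $l\ne i$. Next choose $\eta>0$ so that $P_{v_i}\cap\{g_i\le\eta\}\subseteq B_i$ for all $i$. Define
$$U_a=P_a^\delta\cap\bigcap_{i:\,a\in L_i}\{g_i<\eta\}\quad\text{for each label }a,$$
$$U_{v_i}=\{t_G>-\varepsilon\text{ for all basic }G,\ \ t_G<\varepsilon\text{ for all basic }G\not\ni v_i\},$$
$$U_{x_i}=P_{x_i}^\delta\cap U_{v_i},\qquad U_{y_i}=P_{y_i}^\delta\cap U_{v_i}.$$
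Each $U_j$ is convex and open, and contains $P_j$. Since $O$ is the only facet containing two of the $v_i$, the set $U_{v_i}\cap U_{v_j}$ is the same for all $i\ne j$. By compactness, the following hold for small $\varepsilon>0$:

- $U_{v_i}\subseteq P_{v_i}^\delta$, so the nerve is still $\Delta_0$.
- $U_{v_i}\cap U_{v_j}$ lies within $\delta$ of $p_O$. So a codeword containing two of the $v_i$ equals $O$.
- $U_{v_i}\cap\{g_i<\eta\}\subseteq B_i$. So a codeword containing $v_i$ and a label in $L_i$ equals $F_i$.
- For $i\in S$, the set $U_{v_i}$ is covered by $P_{x_i}^\delta$, $P_{y_i}^\delta$, and the $U_{a_{i,T}}$. So $\{v_i\}$ is not a codeword.

Every other codeword containing $v_i$ is $\{v_i\}$, an edge $v_iu_{i,r}$, or a triangle $G_{i,r}$. A codeword containing no $v_i$ lies in $\Theta$. Lemma 3.2 now gives a convex $\Delta$-code contained in $\mathcal C_{\min}(\Delta)\cup\{\{v_i\}:i\notin S\}$. ∎

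## 7. Discussion

Local obstructions demand every codeword on a list, while the obstruction in [12] offers a choice among codewords. By Theorem 4.1 and Proposition 2.1(3), any satisfiable monotone condition on finitely many codewords can be the exact additional requirement for convexity. So a general characterization of convex codes must allow requirements of every such logical form, even for codes whose codewords have at most four neurons.

Two questions remain open. First, which antichains are represented in dimension two? Proposition 6.2 shows that they have empty intersection, and we do not know whether this is sufficient. Our proof of Theorem 4.1 uses the third dimension to keep different zigzags apart.

Second, let $M(n)$ be the largest number of minimal convex codes of a complex on $n$ vertices. Theorem 5.2 gives $\log_2\log_2M(n)=n-O(\log n)$. Is $\log_2M(n)$ of order $2^n/\sqrt n$? A larger value would require the optional codewords to be spread over an unbounded number of sizes, whereas ours all have the same size.

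## References

[1] B. Bagchi and B. Datta, Combinatorial triangulations of homology spheres, *Discrete Math.* 305 (2005), 1–17.

[2] A. Chen, F. Frick, and A. Shiu, Neural codes, decidability, and a new local obstruction to convexity, *SIAM J. Appl. Algebra Geom.* 3 (2019), 44–66.

[3] J. Cruz, C. Giusti, V. Itskov, and B. Kronholm, On open and closed convex codes, *Discrete Comput. Geom.* 61 (2019), 247–270.

[4] C. Curto, E. Gross, J. Jeffries, K. Morrison, M. Omar, Z. Rosen, A. Shiu, and N. Youngs, What makes a neural code convex?, *SIAM J. Appl. Algebra Geom.* 1 (2017), 222–238.

[5] C. Giusti and V. Itskov, A no-go theorem for one-layer feedforward networks, *Neural Comput.* 26 (2014), 2527–2540.

[6] S. A. Goldrup and K. Phillipson, Classification of open and closed convex codes on five neurons, arXiv:1909.09004.

[7] R. A. Jeffs, Sunflowers of convex open sets, *Adv. in Appl. Math.* 111 (2019), 101935.

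[8] R. A. Jeffs, C. Lienkaemper, and N. Youngs, Order-forcing in neural codes, arXiv:2011.03572.

[9] R. A. Jeffs and I. Novik, Convex union representability and convex codes, arXiv:1808.03992.

[10] D. Kleitman, On Dedekind's problem: the number of monotone Boolean functions, *Proc. Amer. Math. Soc.* 21 (1969), 677–682.

[11] A. Kunin, C. Lienkaemper, and Z. Rosen, Oriented matroids and combinatorial neural codes, *Combinatorial Theory* 3 (2023).

[12] C. Lienkaemper, A. Shiu, and Z. Woodstock, Obstructions to convexity in neural codes, *Adv. in Appl. Math.* 85 (2017), 31–59; arXiv:1509.03328.

[13] A. Ruys de Perez, L. F. Matusevich, and A. Shiu, Wheels: a new criterion for non-convexity of neural codes, arXiv:2108.04995.
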